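# The Exact Sampling Exponent of Pareto Active Learning under Weakly Dependent Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many of $N$ candidate designs must be evaluated to find the Pareto-optimal ones? We determine the exponent of $N$, as $N\to\infty$, for a fixed number of possibly correlated objectives drawn from a known centered Gaussian process. We assume that the objectives have the same nonsingular covariance matrix at every design, and that each design is appreciably correlated with only $N^{o(1)}$ others.

The answer is a fixed point. Up to arbitrarily small slack in $r$, a Pareto-optimal design can be reached with $N^r$ evaluations exactly when the kernel eigenvalues below $N^{-r}$ carry at most a share $r$ of its variance, measured in the direction of its trade-off. The lower bound holds for all adaptive algorithms, even without noise, and a two-round algorithm attains it.

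For stationary priors, with a separation condition if evaluations are noisy, we obtain the exact exponent for identifying the Pareto set, and for reaching any given relative hypervolume error without returning a dominated design. For independent objectives with a fixed Matérn kernel on $\{0,1\}^d$, this exponent is less than one, while non-adaptive sampling needs $N^{1-o(1)}$ evaluations to name a single Pareto-optimal design.

## 1. Introduction

A few dozen compiler flags or hardware parameters generate more designs than can be built and measured. When several objectives compete, one would like to find the Pareto-optimal designs while measuring a tiny part of this space.

Zuluaga et al. (2013) posed this task for a finite design space with Gaussian process (GP) priors on the objectives. They introduced Pareto Active Learning (PAL) and bounded its sampling cost through the maximum information gain. Their analysis leaves three questions open.

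1. How many evaluations are necessary?
2. Does adaptivity help? Information gain also controls a sampler that always picks the most uncertain design and ignores the observed values.
3. What does it cost to keep dominated designs out of the answer? As they note, returning every design makes the hypervolume error zero.

We address these questions at the level of the exponent of $N$, the number of designs, for *weakly dependent* priors. The class includes squared exponential and Matérn kernels on $d$ binary flags with lengthscales $o(\sqrt d)$. It excludes a fixed smooth kernel on an ever finer grid in fixed dimension.

The idea is as follows. Suppose that a model fitted to $N^r$ random designs leaves a share $u$ of the variance unexplained. An optimal design then owes the same share of its value to effects the model cannot see, and it hides among about $N^u$ designs that look equally good. Evaluating all of them is affordable when $u\le r$. Our main result is that no adaptive strategy improves on this balance.

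### 1.1. Related Work

**Pareto learning with Gaussian processes.** The $\epsilon$-PAL algorithm (Zuluaga et al., 2016) and its extensions to continuous spaces (Nika et al., 2025) and general cones (Korkmaz et al., 2024) return approximately optimal sets. Their cost is bounded above through information gain or metric dimension. For unrelated designs, gap-dependent bounds are known (Auer et al., 2016; Crépon et al., 2025). We know of no earlier matching bounds in terms of the kernel spectrum.

**Single-objective Bayesian optimization.** Sharp results mostly fix the dimension and let the accuracy grow (Scarlett et al., 2017; Scarlett, 2018; Iwazaki, 2025). Closest to our regime are Wüthrich et al. (2021), who bound the fraction of the optimum attainable on a large finite domain. Their bounds are worst-case over the covariance and tight for independent designs. Hvarfner et al. (2024) use information gain to assess the difficulty of high-dimensional priors.

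**Borrowed techniques.** Screening followed by a second sampling stage is classical in ranking and selection (Nelson et al., 2001). So is the link between eigenvalue tails and prediction error (Micchelli & Wahba, 1981). Weakly dependent Gaussian fields have the same leading-order maximum as independent ones (Berman, 1964). Our lower bound uses exponential weights and a truncated second moment, as in Gaussian multiplicative chaos (Berestycki, 2017). Removing large eigenvalues before estimating pairwise overlaps follows Hausladen et al. (1996).

### 1.2. Main Contributions

For weakly dependent priors with a common covariance matrix at all designs, we provide:

- the cost exponent of each individual Pareto-optimal design, with a lower bound for all algorithms and a matching two-round algorithm (Theorem 1);
- under stationarity and separation, the exponent for exact identification of the Pareto set and for every relative hypervolume error (Theorem 2);
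- under stationarity, a lower bound for non-adaptive sampling (Theorem 3), which gives a gap exponential in $d$ for Matérn kernels on binary flags (Corollary 4).

## 2. Background and Problem Statement

Let $E$ be a set of $N$ designs and $f=(f_1,\dots,f_n):E\to\mathbb R^n$ the objectives, all to be maximized. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\ge0$. Designs may be evaluated repeatedly, and algorithms may be randomized.

**Pareto-optimality.** A design $x'$ dominates $x$ if $f(x')\succeq f(x)$ componentwise and $f(x')\ne f(x)$. The Pareto set $P$ consists of the undominated designs.

**Prediction quality.** Let $f_{\min}$ be the componentwise minimum of $f$ over $E$. The hypervolume $V(S)$ of $S\subseteq E$ is the volume of $\bigcup_{x\in S}[f_{\min},f(x)]$.

**Problem statement.** Fix $\delta\in(0,1)$. For $\eta\in[0,1)$, let $T(\eta)$ be the smallest positive evaluation budget with which some algorithm returns a set $\hat P$ satisfying
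$$\hat P\subseteq P,\qquad V(\hat P)\ge(1-\eta)V(P)$$
with probability at least $1-\delta$. The probability includes the draw of $f$.

**Gaussian processes.** The function $f$ is a centered GP with known covariance, and $\operatorname{Cov}f(x)=\Sigma\succ0$ for every $x$. We consider sequences of instances with $N\to\infty$ and $n,\Sigma,\sigma$ fixed. "With high probability" (whp) means with probability tending to one. Constants $c,C>0$ do not depend on $N$. Each result names which of the following assumptions it uses.

- **(A1) Weak dependence.** For every fixed $t>0$, $\max_x\#\{x':\|\operatorname{Cov}(f(x),f(x'))\|>t\}\le N^{o(1)}$.
- **(A2) Stationarity.** The law of $f$ is invariant under a transitive group of permutations of $E$.
- **(A3) Separation.** Either $\sigma=0$, or $\min_{i,\,x\ne x'}\operatorname{Var}(f_i(x)-f_i(x'))\ge N^{-o(1)}$.

On binary or categorical parameters, (A2) holds whenever the covariance depends only on which parameters differ. This allows a separate lengthscale for each parameter and objective.

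**Trade-offs.** Put $L=\log N$, $a=\sqrt{2L}$ and $|\lambda|_\Sigma=(\lambda^\top\Sigma\lambda)^{1/2}$. A *trade-off* is an element of
$$\Lambda=\{\lambda\succeq0:|\lambda|_\Sigma=1\}.$$
The field $f_\lambda=\lambda^\top f$ has unit variance. We use the same subscript for other vector-valued functions. Call $x$ *$\epsilon$-optimal for $\lambda$* if $f_\lambda(x)\ge(1-\epsilon)a$. The Gaussian tail bound gives
$$\Pr(x\text{ is $\epsilon$-optimal for }\lambda)\le N^{-1+2\epsilon}.\tag{1}$$
Under (A1), whp every Pareto-optimal design is $o(1)$-optimal for some trade-off, and $f(P)/a$ approaches $\{\Sigma\lambda:\lambda\in\Lambda\}$ (Lemma 5).

**The price of a design.** Consider the Karhunen–Loève expansion
$$f(x)=\sum_j\sqrt{\omega_j}\,\xi_j\,e_j(x).$$
The $\xi_j$ are independent standard normals, the functions $e_j:E\to\mathbb R^n$ are orthonormal under the uniform distribution on $E$, and $\sum_j\omega_j=\operatorname{tr}\Sigma$. Define
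$$u(x,\lambda,r)=\sum_{j:\ \omega_j<N^{-r}}\omega_j\big(\lambda^\top e_j(x)\big)^2,\qquad 
\kappa(x,\lambda)=\min\{r\ge0:u(x,\lambda,r)\le r\}.\tag{2}$$
The tail $u$ lies in $[0,1]$ and is nonincreasing and right-continuous in $r$. Hence the *price* $\kappa$ is well defined and lies in $[0,1]$. Both $u$ and $\kappa$ are 2-Lipschitz on $\Lambda$ with respect to $|\cdot|_\Sigma$.

Under (A2), spectral projections commute with the symmetries, so neither quantity depends on $x$. We then write $u(\lambda,r)$, $\kappa(\lambda)$ and
$$\Lambda(r)=\{\lambda\in\Lambda:\kappa(\lambda)\le r\}.$$

## 3. The Screen-and-Verify Algorithm

The algorithm takes an exponent $r\in[0,1]$ and a slack $\alpha\in(0,1]$. From now on,
$$\epsilon=\alpha^2/400,$$
and $\Lambda_0$ is a fixed finite $(\epsilon/2)$-net of $\Lambda$ with respect to $|\cdot|_\Sigma$.

> **Algorithm 1: Screen-and-Verify**
>
> 1. Evaluate $T_1=\lceil N^{r+\alpha/2}\rceil$ independent uniformly random designs.
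> 2. Compute the posterior mean $\mu_\lambda(x)$ and standard deviation $s_\lambda(x)$ of $f_\lambda(x)$ for all $x\in E$ and $\lambda\in\Lambda_0$.
> 3. With $\beta=2\log T_1$, form the shortlist
> $$S=\{x:\ \mu_\lambda(x)+\beta^{1/2}s_\lambda(x)\ge(1-2\epsilon)a\text{ for some }\lambda\in\Lambda_0\}.$$
> If $|S|>N^{r+3\alpha/5}$, stop and return $\emptyset$.
> 4. Evaluate each $x\in S$ a further $\lceil N^{\alpha/3}\rceil$ times, and let $\hat f(x)$ be the average.
> 5. (Stationary priors.) Return those $x\in S$ that are undominated in $S$ under $\hat f$ and satisfy $\hat f_\lambda(x)\ge(1-\epsilon/2)a$ for some $\lambda\in\Lambda(r)$.

**Modeling.** The first round learns the components of $f$ with eigenvalues at least $N^{-r}$.

**Screening.** As in PAL, a design survives if its optimistic value is competitive. Here, however, the confidence parameter grows with the logarithm of the budget, rather than that of the number of designs.

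**Verification.** The second round measures what the model could not predict. Any design that dominates a returned design is nearly optimal for the same trade-off. Whp it is therefore also on the shortlist, where the comparison can be made.

## 4. Theoretical Analysis

Our main theorem says that (2) is the cost exponent of each Pareto-optimal design. It does not require stationarity. The exponent $r$ may vary with $N$ in all statements. Proofs are in Appendix A.

**Theorem 1.** *Assume (A1). Fix $\alpha\in(0,1]$, and let $\epsilon=\alpha^2/400$ and $r\in[0,1]$.*

*(a) For any algorithm making at most $N^r$ evaluations, the following holds whp. If an evaluated design $x$ is $\epsilon$-optimal for some $\lambda\in\Lambda$, then $\kappa(x,\lambda)\le r+\alpha$.*

*(b) For large $N$, Algorithm 1 makes at most $N^{r+\alpha}$ evaluations. Whp it evaluates every design $x$ that is $\epsilon$-optimal for some $\lambda\in\Lambda$ with $\kappa(x,\lambda)\le r$.*

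The difficulty in (a) is that an adaptive algorithm can concentrate on promising designs, where the remaining uncertainty might be easier to learn than on all of $E$. We reveal the large-eigenvalue part of $f$ for free and weight each design by how promising it then looks. Under these weights, the remainder still has no subspace of dimension $nN^r$ that carries appreciable variance. This holds for all subspaces at once, including the one spanned by the algorithm's evaluations.

### 4.1. Hypervolume Error and Exact Identification

Let $z=-(\sqrt{\Sigma_{ii}})_{i\le n}$. For a stationary prior, define
$$v(r)=\operatorname{vol}\bigcup_{\lambda\in\Lambda(r)}[z,\Sigma\lambda],\qquad
\kappa_\eta=\min\{r\in[0,1]:v(r)\ge(1-\eta)v(1)\}.$$
The minimum exists because $v$ is right-continuous, by compactness.

**Theorem 2.** *Assume (A1)–(A3). For fixed $\eta\in[0,1)$ and $\delta\in(0,1)$,*
$$T(\eta)=N^{\kappa_\eta+o(1)}.$$
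*Moreover $\kappa_0=\max_{\lambda\in\Lambda}\kappa(\lambda)$, and the smallest budget for returning exactly $P$ with probability $1-\delta$ is $N^{\kappa_0+o(1)}$. Two rounds of evaluations suffice in both cases.*

For independent objectives, $u(\lambda,r)$ is a convex combination of the tails of the individual objectives. The whole Pareto set then has the same exponent as the maximizer of the hardest objective.

Assumption (A1) cannot simply be dropped. Take one objective that is the sum of a common random offset of variance $1-b$ and independent values of variance $b\in(0,1)$. Then (2) gives $\kappa\to b$, yet finding the maximizer takes $N^{1-o(1)}$ evaluations.

### 4.2. The Value of Adaptivity

An algorithm is *non-adaptive* if it chooses all evaluation points before seeing any value.

**Theorem 3.** *Assume (A1) and (A2). Fix $\alpha\in(0,1]$, let $r\in[0,1]$, and suppose that $u(\lambda,r+\alpha)\ge\alpha$ for all $\lambda\in\Lambda$. Then a non-adaptive algorithm with at most $N^r$ evaluations returns a nonempty subset of $P$ with probability $o(1)$.*

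Non-adaptive sampling must therefore drive the unexplained variance to zero in some direction. Adaptive sampling only has to bring it down to $\log T/\log N$.

### 4.3. Explicit Exponents for Matérn and Squared Exponential Kernels

Let $E=\{0,1\}^d$, so that $N=2^d$. Consider the kernels
$$k(x,x')=\mathbb E\exp(-\theta\|x-x'\|_2^2),\tag{3}$$
where $\theta>0$ is a random variable whose law does not depend on $d$. The squared exponential kernel has $\theta=\ell^{-2}$. The Matérn kernel with smoothness $\nu$ has $\theta=\nu/(2\ell^2G)$, where $G\sim\mathrm{Gamma}(\nu,1)$. With $h_2$ the binary entropy in bits, put
$$H=h_2\big((1-e^{-\theta})/2\big).$$

**Corollary 4.** *Let the objectives be independent with common kernel (3). As $d\to\infty$, exact identification of $P$ takes $2^{(\kappa+o(1))d}$ evaluations, where*
$$\kappa=\min\{r\ge0:\Pr(H>r)\le r\}.$$
*For every fixed Matérn kernel, $0<\kappa<1$, while non-adaptive algorithms need $2^{(1-o(1))d}$ evaluations to return a nonempty subset of $P$ with probability bounded away from zero.*

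For example, $\nu=5/2$ and $\ell=2$ give $\kappa\approx0.40$. The spectral calculation behind the corollary also gives the following two examples.

*Different lengthscales.* Take two independent squared exponential objectives with values $H_1<H_2$. The tail tends to $1$ for $r<H_1$, to $\lambda_2^2$ for $H_1<r<H_2$, and to $0$ for $r>H_2$. Hence
$$\kappa(\lambda)\to\operatorname{median}\{H_1,\lambda_2^2,H_2\}.$$
An arc of the true frontier becomes reachable long before the rougher objective can be modeled.

*Conflicting objectives.* Let $f_{1,2}=\pm\sqrt{1-b}\,g+\sqrt b\,w$ with $b\in(0,1)$. Here $g$ has a squared exponential kernel, and $w$ consists of independent standard normals, independent of $g$. Each single objective has limiting price $\max\{H,b\}$, which can be arbitrarily small. The balanced trade-off cancels $g$ and has limiting price $1$, so identifying $P$ takes $N^{1-o(1)}$ evaluations.

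## 5. Implementation Details

**Parameterization.** Zuluaga et al. (2013) shrink their theoretical confidence parameter in experiments. Our analysis gives a reason to do so. Suppose that all posterior variances equal $u\in(0,1)$. With the union-bound choice $\beta=2\log N$, step 3 keeps every design with $\mu_\lambda(x)\ge(1-\sqrt u)a$. Since $\operatorname{Var}\mu_\lambda(x)=1-u$, the expected number of these is $N^{2\sqrt u/(1+\sqrt u)-o(1)}$. At $u=0.40$ this exponent is about $0.77$, although a shortlist with exponent close to $0.40$ suffices.

**Computation.** We count evaluations only. Like PAL, Algorithm 1 computes a posterior at every design. Its constants are chosen for the asymptotic proofs, and the kernel is assumed known.

## 6. Conclusions

Under a weakly dependent GP prior with a common covariance matrix at all designs, the cost exponent of a Pareto-optimal design is the point where its spectral tail crosses the diagonal. With stationarity and separation, this determines the exponent of exact identification and of every relative hypervolume error. One round of adaptivity can save a power of $N$, and further rounds cannot improve the exponent. The $N^{o(1)}$ factors, priors with strong long-range dependence, and hypervolume guarantees that allow dominated designs remain open.

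## A. Proofs

Assumption (A1) is in force throughout, and all estimates are uniform in $r$. Theorem 1 follows from Lemmas 5 to 10. Theorem 2 also uses Lemmas 11 and 12.

We use the Gaussian tilting identity: for centered jointly Gaussian $Y,D$,
$$\mathbb E[e^Y\mathbf 1\{D\in A\}]=\mathbb E[e^Y]\,\Pr\big(D+\operatorname{Cov}(Y,D)\in A\big).\tag{4}$$
Write $\|y\|_*=(y^\top\Sigma^{-1}y)^{1/2}$.

**Lemma 5.** *Whp, with uniform $o(1)$ terms:*

*(i) $\|f(x)\|_*\le(1+o(1))a$ for all $x$, and $f_{\min}/a=z+o(1)$.*

*(ii) Every $x\in P$ is $o(1)$-optimal for some $\lambda\in\Lambda$, and every $\lambda\in\Lambda$ has an $o(1)$-optimal $x\in P$. In both cases $f(x)/a=\Sigma\lambda+o(1)$.*

*(iii) $|P|\le N^{o(1)}$.*

*Proof.* Since $\|f(x)\|_*^2$ is $\chi_n^2$, a union bound gives the first claim of (i).

Fix $t\in(0,1)$ and $\lambda\in\mathbb R^n$ with $|\lambda|_\Sigma=1$, of arbitrary signs. By (A1), greedy selection yields $N^{1-o(1)}$ designs on which the pairwise covariances of $f_\lambda$ are at most $t$. By Slepian's inequality, their maximum is stochastically at least $\sqrt t\,Z_0+\sqrt{1-t}\max_jZ_j$, with independent standard normals $Z_j$. Letting $t\to0$ gives $\max_xf_\lambda(x)\ge(1-o(1))a$ whp. Now
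$$\|y-\Sigma\lambda\|_*^2=\|y\|_*^2-2\lambda^\top y+1,\tag{5}$$
so the maximizer satisfies $f(x)/a=\Sigma\lambda+o(1)$. Using finite nets, every boundary point of $\mathcal E=\{y:\|y\|_*\le1\}$ is within $o(1)$ of $f(E)/a$. This completes (i).

Suppose that $y=f(x)/a$ satisfies $\lambda^\top y\le1-t$ for all $\lambda\in\Lambda$. Then $y+ct\mathbf 1$ lies in
$$\{y':\lambda^\top y'\le1\text{ for all }\lambda\in\Lambda\}=\mathcal E-\mathbb R_+^n.$$
It therefore lies below a boundary point of $\mathcal E$, and so $x$ is dominated. Conversely, for $\lambda\in\Lambda$ some maximizer of $f_\lambda$ belongs to $P$. Together with (5), this proves (ii).

For each fixed $t$, the expected number of designs with $\|f(x)\|_*\ge(1-t)a$ is at most $N^{2t+o(1)}$. With (ii), this gives (iii). ∎

By (i) and the choice of $\Lambda_0$, whp the following holds for all $x$ and $\lambda\in\Lambda$, with $\lambda'\in\Lambda_0$ nearest to $\lambda$:
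$$x\text{ is $\epsilon$-optimal for }\lambda\ \Longrightarrow\ x\text{ is $2\epsilon$-optimal for }\lambda'.\tag{6}$$
Replacing $\lambda$ by $\lambda'$ changes $u$ and $\kappa$ by at most $\epsilon$.

**Lemma 6.** *Let $f=g+h$ with $g,h$ independent centered GPs. Fix $\lambda\in\Lambda$ and $t>0$. Uniformly in $x$, at most $N^{o(1)}$ designs $x'$ satisfy $\operatorname{Cov}(g_\lambda(x),g_\lambda(x'))>t$.*

*Proof.* Each such $x'$ also satisfies $\operatorname{Cov}(g_\lambda(x),f_\lambda(x'))>t$. Among them, take a maximal family $x'_1,\dots,x'_m$ on which the pairwise covariances of $f_\lambda$ are at most $t^2/2$. Since $\operatorname{Var}g_\lambda(x)\le1$, Cauchy–Schwarz gives
$$m^2t^2\le\operatorname{Var}\sum_jf_\lambda(x_j')\le m+m^2t^2/2.$$
Thus $m\le2/t^2$. By maximality and (A1), there are at most $mN^{o(1)}$ such designs in total. ∎

**Setup for the lower bounds.** Fix $\lambda\in\Lambda$, $\rho\in(0,1]$ and an algorithm that evaluates $x_1,\dots,x_T$ with $T=\lfloor N^r\rfloor$, padding with arbitrary evaluations if it stops early. Split $f=g+h$, where $h$ collects the terms with $\omega_j<N^{-r-\rho}$.

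Write $h(x)=\Psi(x)^\top\xi$, where $\xi$ is standard normal and the rows of $\Psi(x)$ are the corresponding vectors $\sqrt{\omega_j}\,e_j(x)^\top$. Put
$$\psi_x=\Psi(x)\lambda,\qquad u_x=\|\psi_x\|^2=u(x,\lambda,r+\rho),\qquad\Gamma=\frac1N\sum_x\psi_x\psi_x^\top.$$
By orthonormality, $N^{-1}\sum_x\Psi(x)\Psi(x)^\top$ is diagonal with entries $\omega_j$. Also $\operatorname{tr}\Gamma\le1$. Hence
$$\operatorname{tr}\Gamma^2\le\|\Gamma\|\le CN^{-r-\rho}.\tag{7}$$

Let $\mathcal F_t$ be generated by $g$, the algorithm's random seed, all noise variables and $h(x_1),\dots,h(x_t)$. Let $\Pi_t$ be the orthogonal projection onto the span of the columns of $\Psi(x_1),\dots,\Psi(x_t)$, with $\Pi_0=0$. It has rank at most $nt$. It is $\mathcal F_{t-1}$-measurable, because $x_t$ is. By induction on $t$, the law of $\xi$ given $\mathcal F_t$ is $\mathcal N(\Pi_t\xi,I-\Pi_t)$.

Define
$$m_t(x)=\psi_x^\top\Pi_t\xi,\qquad q_t(x)=\|\Pi_t\psi_x\|^2.$$
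Given $\mathcal F_t$, the value $f_\lambda(x)$ is normal with mean $g_\lambda(x)+m_t(x)$ and variance $u_x-q_t(x)$.

**Lemma 7.** *Whp, $m_t(x)\le2$ for all $x$ and $t$ with $q_t(x)\le1/L$.*

*Proof.* Given $\mathcal F_{t-1}$, the increment $m_t(x)-m_{t-1}(x)$ is centered normal with variance $q_t(x)-q_{t-1}(x)$. So $\exp(2Lm_t(x)-2L^2q_t(x))$ is a nonnegative martingale with mean one. A violation makes it exceed $N^2$, which has probability at most $N^{-2}$ by the maximal inequality. Sum over $x$. ∎

**Lemma 8.** *Fix $0<\epsilon'<\rho^2/32$. Whp, no evaluated design with $\kappa(x,\lambda)>r+\rho$ is $\epsilon'$-optimal for $\lambda$.*

*Proof.* Call $x$ *hard* if $\kappa(x,\lambda)>r+\rho$. A hard design has $u_x>r+\rho$. Let $O_x$ be the event that $x$ is $\epsilon'$-optimal for $\lambda$. Define the $\mathcal F_0$-measurable weights
$$W_x=\exp\big(ag_\lambda(x)-(1-u_x)L\big),\qquad \mathbb EW_x=1.$$
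A Chernoff bound with parameter $a$ gives, for every $t\ge0$,
$$\Pr(O_x\mid\mathcal F_t)\le W_x\,e^{am_t(x)}N^{-1+2\epsilon'}.\tag{8}$$

*Truncation.* Say that $x$ *overshoots* if $g_\lambda(x)>(1-u_x+\rho/4)a$. By (8) at $t=0$ and (4),
$$\Pr(O_x,\ x\text{ overshoots})\le N^{-1+2\epsilon'}\Pr\big(g_\lambda(x)>\rho a/4\big)\le N^{-1+2\epsilon'-\rho^2/16}.$$
The sum over $x$ tends to zero. Let $\tilde W_x=W_x$ if $x$ is hard and does not overshoot, and $\tilde W_x=0$ otherwise. Then
$$\tilde W_x\le N^{1-r-\rho/2},\tag{9}$$
because a design that does not overshoot has $W_x\le N^{1-u_x+\rho/2}$.

*Stopping.* Let $\tau_x$ be the first $t$ with $q_t(x)>1/L$. An evaluated hard design has $q_T(x)=u_x>\rho$, so $\tau_x\le T$ for large $N$. The event $\{\tau_x=t,\ m_{t-1}(x)\le2\}$ belongs to $\mathcal F_{t-1}$. Apply (8) at time $t-1$ on this event, sum over $t$ and $x$, and use Lemma 7. Since $e^{2a}=N^{o(1)}$, the probability that the lemma's conclusion fails is at most
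$$o(1)+N^{2\epsilon'+o(1)}\,\mathbb E\Big[\frac1N\sum_x\tilde W_x\mathbf 1\{q_T(x)>1/L\}\Big].\tag{10}$$
Put $M=N^{-1}\sum_x\tilde W_x\psi_x\psi_x^\top$. Whatever designs were evaluated, the bracket in (10) is at most
$$L\operatorname{tr}(\Pi_TM)\le L\sqrt{nT}\,\|M\|_F.\tag{11}$$

*Second moment.* We have
$$\mathbb E\|M\|_F^2=N^{-2}\sum_{x,x'}\mathbb E[\tilde W_x\tilde W_{x'}]\,(\psi_x^\top\psi_{x'})^2.$$
Let $c_{xx'}=\operatorname{Cov}(g_\lambda(x),g_\lambda(x'))$. If $c_{xx'}\le\rho/4$, then $\mathbb E[W_xW_{x'}]=e^{a^2c_{xx'}}\le N^{\rho/2}$. By (7), these pairs contribute at most
$$N^{\rho/2}\operatorname{tr}\Gamma^2\le CN^{-r-\rho/2}.$$
By Lemma 6 there are at most $N^{1+o(1)}$ other pairs. For each of them, (9) gives $\mathbb E[\tilde W_x\tilde W_{x'}]\le N^{1-r-\rho/2}$, and the squared inner product is at most one. Altogether,
$$\mathbb E\|M\|_F^2\le N^{-r-\rho/2+o(1)}.$$
With (11), the bound (10) becomes $o(1)+N^{2\epsilon'-\rho/4+o(1)}$, which tends to zero. ∎

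We now turn to Algorithm 1.

**Lemma 9.** *Whp, $|S|\le N^{r+3\alpha/5}$.*

*Proof.* A design shortlisted through $\lambda$ is $2\epsilon$-optimal for $\lambda$ with posterior probability at least
$$\Pr\big(\mathcal N(0,1)\ge\beta^{1/2}\big)=N^{-r-\alpha/2-o(1)}.$$
By (1), the sum of these posterior probabilities over $E$ has expectation at most $N^{4\epsilon}$. Thus $\mathbb E|S|\le N^{r+\alpha/2+4\epsilon+o(1)}$. Since $4\epsilon\le\alpha/100$, Markov's inequality finishes the proof. ∎

**Lemma 10.** *Fix $\lambda\in\Lambda_0$. Whp, $S$ contains every $x$ that is $2\epsilon$-optimal for $\lambda$ and has $u(x,\lambda,r)\le r+\epsilon$.*

*Proof.* Let $X=(X_t)_{t\le T_1}$ be the first-round designs and $y_t$ the observations. Let $J=\{j:\omega_j\ge N^{-r}\}$, so that $|J|\le CN^r$. In this proof, $g$ denotes the part of $f$ indexed by $J$. Define
$$\hat c_j=\frac1{T_1}\sum_ty_t^\top e_j(X_t),\qquad\hat g=\sum_{j\in J}\hat c_je_j.$$
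Given $f$, the coefficient $\hat c_j$ is an average of independent unbiased estimates of $\sqrt{\omega_j}\xi_j$. Averaged over $f$, its mean squared error is at most $(\|\Sigma\|+\sigma^2)/T_1$. By Parseval's identity,
$$\frac1N\sum_x\mathbb E\|\hat g(x)-g(x)\|^2\le CN^{-\alpha/2}.$$

Call $x$ *exceptional* if $\mathbb E[\|\hat g(x)-g(x)\|^2\mid X]>N^{-\alpha/4}$. The expected number of exceptional designs is at most $CN^{1-\alpha/4}$. They are determined by $X$, which is independent of $f$. By (1), one of them is $2\epsilon$-optimal for $\lambda$ with probability at most $CN^{4\epsilon-\alpha/4}=o(1)$.

The posterior mean minimizes mean squared error. So every non-exceptional design with $u(x,\lambda,r)\le r+\epsilon$ satisfies
$$s_\lambda(x)\le\sqrt{u(x,\lambda,r)}+CN^{-\alpha/8}\le\sqrt r+\sqrt\epsilon+o(1).\tag{12}$$

Now condition on $X$, and write $s=s_\lambda(x)$ and $R=f_\lambda(x)-\mu_\lambda(x)$. Then $\operatorname{Var}R=\operatorname{Cov}(R,f_\lambda(x))=s^2$. Hence $R-s^2f_\lambda(x)$ is centered normal, independent of $f_\lambda(x)$, and has variance at most $s^2$. It follows that
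$$\Pr\big(f_\lambda(x)\ge(1-2\epsilon)a,\ R-s^2f_\lambda(x)>3\sqrt\epsilon\,sa\big)\le N^{-1+4\epsilon}N^{-9\epsilon}.$$
Whp this event occurs for no $x$. Also $\max_xf_\lambda(x)\le a$ whp, because $N\Pr(\mathcal N(0,1)>a)\le1/a$.

By (12), every design in the statement then satisfies
$$R\le sa(s+3\sqrt\epsilon)\le sa\big(\sqrt r+\alpha/5+o(1)\big)\le sa\sqrt{r+\alpha/2}\le\beta^{1/2}s.$$
The third inequality uses $\sqrt{r+\alpha/2}-\sqrt r\ge0.22\alpha$, valid for $r,\alpha\le1$. Thus $\mu_\lambda(x)+\beta^{1/2}s\ge f_\lambda(x)\ge(1-2\epsilon)a$, and $x\in S$. ∎

**Proof of Theorem 1.** For (a), apply Lemma 8 to each element of $\Lambda_0$ with $\rho=\alpha/2$ and $\epsilon'=2\epsilon<\rho^2/32$. By (6), a pair $(x,\lambda)$ violating (a) would give a design that is $2\epsilon$-optimal for some $\lambda'\in\Lambda_0$ and has $\kappa(x,\lambda')>r+\alpha-\epsilon>r+\rho$. Whp there is no such evaluated design.

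For (b), the number of evaluations is at most $T_1+N^{r+3\alpha/5}\lceil N^{\alpha/3}\rceil\le N^{r+\alpha}$ for large $N$. If $\kappa(x,\lambda)\le r$, then $u(x,\lambda,r)\le r$. Now apply (6) and Lemmas 9 and 10. ∎

**Lemma 11.** *Assume also (A2) and (A3). Whp, Algorithm 1 returns a subset of $P$ that contains every $x\in P$ that is $(\epsilon/4)$-optimal for some $\lambda\in\Lambda(r)$.*

*Proof.* Whp $\|\hat f(x)-f(x)\|\le N^{-\alpha/6+o(1)}$ on $S$. We first show that whp $f$ and $\hat f$ order, in every objective, any two shortlisted designs alike, provided both are $\epsilon$-optimal for a common trade-off. This is immediate if $\sigma=0$.

Otherwise, fix $\lambda\in\Lambda_0$, an objective $i$ and designs $x\ne x'$. Put $D=f_i(x)-f_i(x')$ and $\Delta=N^{-\alpha/7}$. By (A3), $D$ falls in any given interval of length $2\Delta$ with probability at most $\Delta N^{o(1)}$. Consider the event that $|D|\le\Delta$ and both designs are $2\epsilon$-optimal for $\lambda$.

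- If $\operatorname{Cov}(f_\lambda(x),f_\lambda(x'))>\epsilon$, use a Chernoff bound and (4) with $Y=af_\lambda(x)$. The probability is at most $\Delta N^{-1+4\epsilon+o(1)}$. There are at most $N^{1+o(1)}$ such pairs.
- Otherwise use $Y=a(f_\lambda(x)+f_\lambda(x'))$, for which $\mathbb Ee^Y\le N^{2+2\epsilon}$. The probability is at most $\Delta N^{-2+10\epsilon+o(1)}$.

The total is at most $N^{10\epsilon-\alpha/7+o(1)}=o(1)$. By (6), all relevant gaps exceed $\Delta$, which is much larger than the estimation error. This proves the ordering claim.

Let $x\in S$ pass the threshold in step 5 for some $\lambda\in\Lambda(r)$. Then $x$ is $\epsilon$-optimal for $\lambda$, and so is any design that dominates it under $f$ or under $\hat f$. By Theorem 1(b), all these designs lie in $S$. Hence $x$ is returned if and only if $x\in P$. Finally, every design that is $(\epsilon/4)$-optimal for some $\lambda\in\Lambda(r)$ lies in $S$ and passes the threshold. ∎

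**Lemma 12.** *Assume (A2). For each $\alpha\in(0,1]$ there is $c>0$, depending only on $\alpha$ and $\Sigma$, with the following property. If $\Lambda(r)\ne\emptyset$ and $r+\alpha\le\max_\lambda\kappa(\lambda)$, then $v(r+\alpha)\ge v(r)+c$.*

*Proof.* Since $\Lambda$ is connected, some $\lambda$ has $\kappa(\lambda)=r+\alpha$. Every $\lambda'\in\Lambda(r)$ satisfies $|\lambda-\lambda'|_\Sigma\ge\alpha/2$, so $\lambda^\top\Sigma\lambda'\le1-\alpha^2/8$. All boxes counted in $v(r)$ therefore lie in the half-space $\lambda^\top y\le1-\alpha^2/8$.

The sides of $[z,\Sigma\lambda]$ are bounded below uniformly on the compact set $\Lambda$, because $(\Sigma\lambda)_i=-\sqrt{\Sigma_{ii}}$ would force $\lambda_i<0$. As $\lambda^\top\Sigma\lambda=1$, a cube of fixed size at the top corner of this box lies outside the half-space. ∎

**Proof of Theorem 2.** Lemma 12 gives $\kappa_0=\max_\lambda\kappa(\lambda)$. Within a bounded region, moving the reference point and all top corners by $o(1)$ changes a hypervolume by $o(1)$. So Lemma 5 gives $V(P)=(v(1)+o(1))a^n$ whp. Fix $\alpha\in(0,1]$.

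*Upper bound.* Run Algorithm 1 with $r=\min\{\kappa_\eta+\alpha,1\}$, at cost at most $N^{\kappa_\eta+2\alpha}$. If $\Lambda(r)=\Lambda$, which is always the case for $\eta=0$, Lemmas 5 and 11 show that it returns $P$ whp. Otherwise, they show that whp $\hat P\subseteq P$ and $V(\hat P)\ge(v(r)-o(1))a^n$. Since $\eta<1$, the set $\Lambda(\kappa_\eta)$ is nonempty, and Lemma 12 gives $v(r)\ge(1-\eta)v(1)+c$. The algorithm thus succeeds whp.

*Lower bound.* Suppose that an algorithm has budget $N^r$ with $r=\kappa_\eta-5\alpha\ge0$. Extend it to evaluate its output whenever $|\hat P|\le N^\alpha$. The extension uses at most $N^{r+2\alpha}$ evaluations for large $N$.

Outside an event of probability $o(1)$, the inclusion $\hat P\subseteq P$ implies that all of $\hat P$ is evaluated, by Lemma 5(iii). Theorem 1(a) and Lemma 5(ii) then place each $f(x)/a$, for $x\in\hat P$, within $o(1)$ of some $\Sigma\lambda$ with $\kappa(\lambda)\le r+3\alpha$. Therefore
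$$V(\hat P)\le\big(v(\kappa_\eta-2\alpha)+o(1)\big)a^n.$$
Either $v(\kappa_\eta-2\alpha)=0$, or Lemma 12 gives
$$v(\kappa_\eta-2\alpha)\le v(\kappa_\eta-\alpha)-c<(1-\eta)v(1)-c.$$
In both cases the algorithm succeeds with probability $o(1)$. Returning $P$ is a success for $\eta=0$, so the bound also covers exact identification. Let $\alpha\to0$. ∎

**Proof of Theorem 3.** By Lemma 5(iii), we may assume that $|\hat P|\le N^\epsilon$. Fix $\lambda\in\Lambda_0$ and use the lower-bound setup with $\rho=\alpha$. By (7),
$$\#\{x:q_T(x)>1/L\}\le LN\operatorname{tr}(\Pi_T\Gamma)\le CLN^{1-\alpha}.$$
For a non-adaptive algorithm this set is independent of $f$. By (1), whp it contains no design that is $2\epsilon$-optimal for $\lambda$.

Since $\operatorname{Var}g_\lambda(x)\le1-\alpha$, whp $\max_xg_\lambda(x)\le(1-\alpha/2)a$. By Lemma 7, every remaining design has
$$\mathbb E[f_\lambda(x)\mid\mathcal F_T]\le(1-\alpha/2)a+2.$$
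The output is $\mathcal F_T$-measurable. So, except with probability $N^{-3\epsilon}$, none of its members exceeds its conditional mean by more than $2\sqrt\epsilon\,a=\alpha a/10$.

Hence whp no returned design is $2\epsilon$-optimal for any $\lambda\in\Lambda_0$. By Lemma 5(ii) and (6), none belongs to $P$. ∎

**Proof of Corollary 4.** The kernel tends to zero with the Hamming distance, and balls of fixed radius contain $d^{O(1)}$ designs, so (A1) holds. Bit flips give (A2). Differences of an objective at distinct designs have variance at least $2(1-\mathbb Ee^{-\theta})$, which gives (A3).

Given $\theta$, let $Z\in\{0,1\}^d$ have independent Bernoulli$(p)$ entries with $p=(1-e^{-\theta})/2$. Then
$$k(x,x')=\mathbb E\,(-1)^{Z\cdot x}(-1)^{Z\cdot x'}.$$
The eigenfunctions are therefore the parities, with eigenvalues
$$\omega_\zeta=\Pr(Z=\zeta)=\Pr(|Z|=|\zeta|)\Big/\binom d{|\zeta|},$$
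and $u(\lambda,r)=\Pr(\omega_Z<2^{-rd})$ for every $\lambda\in\Lambda$.

The Hamming weights whose probability is below $d^{-2}$ have total probability $o(1)$. Moreover $|Z|/d-p\to0$ in probability. By Stirling's formula, $-d^{-1}\log_2\omega_Z-H\to0$ in probability. So $u(\lambda,r)\to\Pr(H>r)$ at every continuity point. By monotonicity, $\kappa(\lambda)\to\kappa$, and Theorem 2 applies.

For a Matérn kernel, $\Pr(H>r)$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$, so $0<\kappa<1$. For any fixed $r<1$, a small enough $\alpha$ satisfies $\Pr(H>r+\alpha)>\alpha$. Theorem 3 then gives the non-adaptive bound. ∎
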